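# Population Monotonic Cost Recovery in Economic Lot-Sizing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the economic lot-sizing (ELS) game, retailers with known demands over $T$ periods order jointly. They face the same nondecreasing concave ordering costs and the same linear holding and backlogging costs. We ask what fraction of its cost every coalition can recover if no retailer's payment may rise when others join. We show that the worst-case answer is $\Theta(1/\log\log T)$.

The impossibility bound already holds for stationary setup, holding and backlogging costs, with each retailer having demand in one period only. In particular, no constant fraction can be guaranteed.

The matching guarantee needs no further assumption on the costs. It is attained by unit prices, one per period, that depend only on aggregate demand and never increase when demand increases. For integer data these prices can be computed in polynomial time.

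## 1 Introduction

In economic lot-sizing, known demands for one product must be met over $T$ periods. A large order is cheaper per unit than a small one, but it forces stock to be held or demand to be backlogged. Retailers who buy from the same supplier can therefore save by ordering together, and must then divide the bill. This is the ELS game.

The game was introduced by van den Heuvel et al. [14], who proved that its core is non-empty for setup costs without backlogging. Chen and Zhang [1] allowed backlogging and concave ordering costs. They showed that suitably chosen dual prices give a core allocation in polynomial time. Gopaladesikan et al. [3] later gave a combinatorial algorithm, and Toriello and Uhan [13] found allocations that remain stable over time.

These results concern a fixed set of retailers. If membership can grow, one also wants nobody's payment to rise when a newcomer is admitted. This property is called population monotonicity [12], or cross-monotonicity, and it underlies the group-strategyproof mechanisms of Moulin and Shenker [9]. Chen and Zhang noticed that their allocations can violate it, and asked whether a better choice of optimal dual solutions would avoid this. A small example (Example 1) shows that no rule can do so while recovering the full cost.

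This leads to our question: *how much of the cost must be given up for monotonicity, and how does the loss depend on the planning horizon?* Let $\alpha(T)$ be the best fraction that can be guaranteed in all $T$-period ELS games. We prove that, for all sufficiently large $T$,

$$\frac{1}{10^5\,(1+\lceil\log\log T\rceil)}\;\le\;\alpha(T)\;\le\;\frac{36}{\log\log T}.$$

Logarithms are to base 2. The result concerns the order of growth, and we have not optimized the constants.

The upper bound applies to all monotone schemes, however they are computed and however they discriminate between retailers. The lower bound uses anonymous unit prices. Thus prices are optimal in the worst case, up to a constant factor.

The closest earlier result is due to Xu and Yang [15]. They gave a cross-monotonic scheme with approximate cost recovery for ELS games whose costs satisfy a weak triangle inequality, and Li et al. [7] extended it to several levels. Our guarantee needs no such condition, and our upper bound shows that a constant guarantee requires some restriction on the instances. The situation differs from metric facility location, where Pál and Tardos [11] recover one third of the cost and Immorlica et al. [5] showed that this is best possible.

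We use several known ideas. Testing a scheme on a random coalition comes from [5]. Obtaining monotone cost shares by sampling comes from Gupta et al. [4] and Leonardi and Schäfer [6]. Our rounding to a nested structure resembles that of Meyerson [8], and the way we cap payments is in the spirit of the egalitarian rule of Dutta and Ray [2]. The main new ingredients are the construction in Section 3 and the charging rule for intervals in Lemma 3.

## 2 Preliminaries

For a vector $x$ and a set $X$ of indices, we write $x(X)=\sum_{i\in X}x_i$.

### 2.1 The Economic Lot-Sizing Game

We use the model of [1]. Ordering $z$ units in period $t$ costs $c_t(z)$, where $c_t$ is nondecreasing and concave and $c_t(0)=0$. Holding a unit from period $t$ to $t+1$ costs $h_t^+\ge0$, and backlogging a unit over the same step costs $h_t^-\ge 0$. There is no initial stock, and all demand must be met by period $T$. The model without backlogging corresponds to sufficiently large $h_t^-$.

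Let $C(d)$ be the least cost of meeting the demand vector $d$. Each retailer $i\in N$ has a nonnegative integer demand vector $d^i$. A coalition $S$ has demand $d^S=\sum_{i\in S}d^i$ and cost $F(S)=C(d^S)$.

We recall the facility location form of this problem. Let $D\ge1$ be the total demand of $N$. For $m=0,\dots,D-1$, the chord of $c_t$ through $m$ and $m+1$ has slope $\gamma=c_t(m+1)-c_t(m)\ge0$ and intercept $K=c_t(m)-m\gamma\ge0$. We call $f=(t,K,\gamma)$ an *option*. It has fixed cost $K_f=K$, and it supplies period $\tau$ at unit cost

$$p_f(\tau)=\gamma+\sum_{s=t}^{\tau-1}h_s^++\sum_{s=\tau}^{t-1}h_s^-.$$

On $\{0,\dots,D\}$, the function $c_t$ is the minimum of its chords. Hence, as in [1, Section 3], every integer vector $0\le d\le d^N$ satisfies

$$C(d)=\min_Z\Big\{\sum_{f\in Z}K_f+\sum_\tau d_\tau\min_{f\in Z}p_f(\tau)\Big\},\tag{1}$$

where $Z$ ranges over non-empty sets of options. In particular, $F$ is nondecreasing.

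### 2.2 Population Monotonic Allocation Schemes

**Definition 1.** A family of payments $(l_i^S)_{i\in S\subseteq N}$ is *monotone* if $l_i^S\ge l_i^{S'}$ whenever $i\in S\subseteq S'$. It is an *$\alpha$-scheme* if it is monotone and

$$\alpha F(S)\le l^S(S)\le F(S)\qquad\text{for all }S\subseteq N.$$

We let $\alpha(T)$ be the supremum of those $\alpha$ for which every $T$-period ELS game has an $\alpha$-scheme.

No subcoalition wants to leave under an $\alpha$-scheme, since $l^{S'}(S)\le l^S(S)\le F(S)$ for $S\subseteq S'$. A $1$-scheme is a population monotonic allocation scheme in the sense of Sprumont [12].

We may assume that payments are nonnegative. Indeed, taking positive parts preserves monotonicity and the lower bound. It also preserves the upper bound, because the set $S^+$ of positive payers in $S$ satisfies $l^S(S^+)\le F(S^+)\le F(S)$.

**Example 1.** Let $T=3$, let every order cost 2, and let $h_t^+=1$ and $h_t^-=2$. Retailers $1,2,3,4$ need one unit each, in periods $1,2,3,3$ respectively. Then

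$$F(12)=F(23)=3,\qquad F(34)=2,\qquad F(123)=5,\qquad F(234)=4.$$

Any $\alpha$-scheme satisfies $5\alpha\le F(12)+l_3^{23}$ and $4\alpha\le l_2^{23}+F(34)$. Adding these gives $9\alpha\le8$, so full recovery is impossible. This argument uses one of the four-player conditions of Norde and Reijnierse [10].

## 3 An Upper Bound on Cost Recovery

We construct groups of $q$ retailers that can share one order, so that some type of member pays only about $1/q$ of a setup. We then combine $q$ groups so that the members of this type need separate orders, while almost nobody else pays.

Fix an integer $q\ge2$, and put

$$g_j=6^{j-1}\ \ (1\le j\le q),\qquad Y=q6^q,\qquad B=2qY,\qquad K=B^{3Y}.$$

Take any horizon $T\ge4K$. Every order costs $K$, whatever its size, and $h_t^+=1$ and $h_t^-=K$ for all $t$.

For all integers $y,m$ with $0\le y<2Y$ and $2K\le mB^y<4K$, there is a *group* $Q(y,m)$ of retailers $(j,y,m)$, $j=1,\dots,q$. Retailer $i=(j,y,m)$ has demand only in period $t=(m-2j)B^y$, its *due date*. Its demand is $KB^{-y-3g_j}$, a positive integer. We associate with it the *window*

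$$W_i=(t-B^{y+g_j},\,t].$$

Since $2q\le B$, all windows lie within the horizon, and all windows of $Q(y,m)$ contain period $(m-2q)B^y$.

**Lemma 1.** *If the windows of the members of $S$ have a common period, then $F(S)\le2K$.*

*Proof.* Place one order in that period. For fixed $(j,y)$, at most $B^{g_j}$ windows contain the period, and each of the corresponding retailers incurs holding cost at most $KB^{-2g_j}$. So each pair $(j,y)$ contributes at most $K/B$. There are $2qY=B$ pairs. $\square$

The next lemma moves all payments to retailers with minimal windows.

**Lemma 2.** *If this game has an $\alpha$-scheme, then there are nonnegative monotone payments $\hat l$ such that*

*(a) $\hat l^S(S)\ge\alpha F(S)$ for every $S$;*

*(b) $\hat l^Q(Q)\le2K$ for every group $Q$;*

*(c) $\hat l_i^S=0$ whenever $W_i$ strictly contains the window of another member of $S$.*

*Proof.* Let $l$ be a nonnegative $\alpha$-scheme. Order the retailers by nondecreasing window length, breaking ties in a fixed way. Let $\bar S$ consist of all retailers whose window contains the window of some member of $S$. Assign each $p\in\bar S$ to the first $i\in S$ with $W_i\subseteq W_p$. Let $\hat l_i^S$ be the sum of $l_p^{\bar S}$ over all $p$ assigned to $i$.

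Suppose $i\in S\subseteq S'$. Any $p$ assigned to $i$ under $S'$ belongs to $\bar S$ and is assigned to $i$ under $S$. Moreover, $l_p^{\bar S'}\le l_p^{\bar S}$. Hence $\hat l$ is monotone.

We have $\hat l^S(S)=l^{\bar S}(\bar S)\ge\alpha F(\bar S)\ge\alpha F(S)$, which is (a). Part (b) follows from Lemma 1 applied to $\bar Q$. In case (c), nobody is assigned to $i$. $\square$

**Theorem 1.** *The game above has no $\alpha$-scheme with $\alpha>12/q$. Consequently, $\alpha(T)\le36/\log\log T$ for all sufficiently large $T$. This holds even for games with stationary setup, holding and backlogging costs in which each retailer has demand in a single period.*

*Proof.* Take $\hat l$ from Lemma 2. Choose $y$ uniformly from $\{0,\dots,2Y-1\}$, and then $m$ uniformly from its $2K/B^y$ admissible values. By Lemma 2(b), some $j$ satisfies

$$\mathbb E\big[\hat l_{(j,y,m)}^{\,Q(y,m)}\big]\le 2K/q.\tag{2}$$

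Fix this $j$ and write $g=g_j$.

Now choose $y_1\in\{0,\dots,Y-1\}$ and $z\in\{2K,\dots,3K-1\}$ independently and uniformly. For $k=1,\dots,q$, define

$$y_k=y_1+4(k-1)g,\qquad m_k=\lfloor z/B^{y_k}\rfloor+2j-1.$$

These pairs are admissible. Put $Q_k=Q(y_k,m_k)$, $i_k=(j,y_k,m_k)$ and $S=Q_1\cup\dots\cup Q_q$.

The variable $y_k$ is uniform on half of the admissible values of $y$. Given $y_k$, the variable $m_k$ is uniform on half of the admissible values of $m$. So (2) and nonnegativity give

$$\mathbb E\big[\hat l_{i_k}^{Q_k}\big]\le8K/q.\tag{3}$$

The due date $t_k$ of $i_k$ satisfies

$$z-2B^{y_k}<t_k\le z-B^{y_k}.\tag{4}$$

We first show that $F(S)\ge qK$. By (4), $t_k-t_{k+1}\ge B^{y_k+3g}$ for $k<q$. Put $t_{q+1}=0$. If no order is placed in $(t_{k+1},t_k]$, then the demand of $i_k$ is either backlogged or held for at least $B^{y_k+3g}$ periods. Both alternatives cost at least $K$. So each $k$ accounts for a separate cost of at least $K$ in (1).

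Next we show that, for $1<k<q$, no member of $Q_k$ other than $i_k$ pays anything in $S$. Write $y=y_k$ and consider the member with index $j'\ne j$.

- If $j'<j$, its due date is at least $t_k+2B^y>z$. Its window also contains the period $(m_k-2q)B^y\le t_k$, so it contains $[z-B^y,z]$. By (4), this strictly contains $W_{i_{k-1}}\subseteq(z-2B^{y-4g}-B^{y-3g},\,z)$.
- If $j'>j$, its due date lies in $(z-B^{y+1},z)$ and its window has length at least $B^{y+6g}$. The window therefore contains $[z-B^{y+6g},z-B^{y+1}]$. By (4), this strictly contains $W_{i_{k+1}}\subseteq(z-2B^{y+4g}-B^{y+5g},\,z-B^{y+4g}]$.

In both cases Lemma 2(c) applies. Using monotonicity and Lemma 2(a), we obtain

$$\alpha qK\le\hat l^S(S)\le\hat l^{Q_1}(Q_1)+\hat l^{Q_q}(Q_q)+\sum_{1<k<q}\hat l_{i_k}^{Q_k}.$$

By Lemma 2(b) and (3), the right side has expectation at most $12K$. Thus $\alpha\le12/q$.

Finally, $\log\log(4K)=q\log6+O(\log q)$ and $\log 6<3$. So for large $T$ the choice $q=\lceil\frac13\log\log T\rceil$ satisfies $4K\le T$. $\square$

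The same proof applies if backlogging is forbidden.

## 4 Computing Monotone Prices

In this section the game is arbitrary, $T\ge2$, and $q=1+\lceil\log\log T\rceil$. The construction has three steps. We first give a monotone charging rule for intervals on a line. We then express the ELS problem as a covering problem, with one such line for each size of fixed cost. Finally, we scale down the charges wherever one expensive order could replace many cheap ones.

### 4.1 Intervals on a Line

All intervals are non-empty, and a family of intervals may have repeated members. Let $\nu(R)$ be the largest number of pairwise disjoint members of a family $R$.

**Lemma 3.** *Let $E$ be a finite family of intervals in a linearly ordered set of at most $T$ points. There are numbers $\xi(e,R)\ge0$, for $e\in R\subseteq E$, with the following properties.*

*(a) For each $e$, the function $\xi(e,\cdot)$ is a nonnegative combination of indicators of events "$R\cap X=\emptyset$", with $X\subseteq E$. The sets $X$ and the coefficients can be listed in polynomial time.*

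*(b) For each point, the sum of $\xi(e,R)$ over the members $e\in R$ containing it is at most 1.*

*(c) Take any $m\ge0$ pairwise disjoint intervals, called zones. Let $R'$ consist of the members of $R$ that are contained in no zone. Then*

$$\nu(R')\le36q\Big(m+\sum_{e\in R'}\xi(e,R)\Big).$$

The proof is in the appendix. This lemma is the only source of the factor $\log\log T$. Part (a) implies that charges do not rise as $R$ grows. Part (c) says that the charges remain large enough after those inside the zones are cancelled.

Sampling lets us apply the lemma to intervals that may be left uncovered at a penalty.

**Lemma 4.** *Let each interval $e$ of a finite family have a penalty $\mu_e\ge0$, and let $\kappa>0$. Include each $e$ in $R$ independently with probability $\pi_e=\min\{1,\mu_e/\kappa\}$. Then there is a set $Z$ of points with*

$$\kappa|Z|+\sum_{e:\,e\cap Z=\emptyset}\mu_e\le4\kappa\,\mathbb E\,\nu(R).$$

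*Proof.* The mass of a segment of the line is the sum of $\pi_e$ over the intervals it contains. Scan the line from the left, and close the current segment as soon as its mass reaches 1. This gives $k$ closed segments and a remainder of mass $r<1$. Let $Z$ consist of the last points of the closed segments.

An interval missing $Z$ lies in the remainder, or in a closed segment with its last point removed. Each such piece has mass below 1, so $\mu_e=\kappa\pi_e$ for these intervals. The left side is therefore at most $\kappa(2k+r)$.

A segment of mass $x$ contains a member of $R$ with probability at least $1-\exp(-x)\ge\frac12\min\{x,1\}$. Hence $\mathbb E\,\nu(R)\ge(k+r)/2$. $\square$

### 4.2 A Covering Formulation

Choose the unit of money so that all positive intercepts are at least 1. Let $J\ge0$ be the least integer such that no intercept exceeds $4^J$. For each period $t$ and each $j=0,\dots,J$, introduce the *level-$j$ option* $(t,4^j,\gamma_{tj})$. Here $\gamma_{tj}$ is the least slope of a chord of $c_t$ with intercept at most $4^j$. Keep also the *free option* $(t,0,c_t(1))$, which is the chord with intercept zero.

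Let $\bar C(d)$ be the value of (1) with only these options. A chord with positive intercept can be replaced by a level option with no larger slope and at most four times the fixed cost. Conversely, each level option can be replaced by a chord that is no more expensive. Thus

$$C(d)\le\bar C(d)\le4C(d).\tag{5}$$

From now on, only level options and free options are used.

Let $\underline p_\tau$ be the minimum of $p_f(\tau)$ over all options, and let $\bar p_\tau$ be the minimum over free options. The values $p_f(\tau)$ cut $[\underline p_\tau,\bar p_\tau)$ into bands $[\lambda,\lambda')$. Each band defines an *element* $e$ of period $\tau$, with penalty $\mu_e=d_\tau(\lambda'-\lambda)$. An option $f$ *covers* $e$ if $p_f(\tau)\le\lambda$. Let $E$ be the set of all elements. Every element is covered by some level option and by no free option.

We may always use all free options. The unit cost in period $\tau$ is then $\underline p_\tau$ plus the total length of its uncovered bands. Writing $\kappa_f=4^j$ for a level-$j$ option, we get

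$$\bar C(d)=\sum_\tau\underline p_\tau d_\tau+V(d),\qquad V(d)=\min_Z\Big\{\kappa(Z)+\sum_{e\text{ not covered by }Z}\mu_e\Big\},\tag{6}$$

where $Z$ ranges over sets of level options.

To describe the covering relation, let $H_t^\pm=\sum_{s<t}h_s^\pm$. Represent an option $f$ of period $t$ and slope $\gamma$ by the point $(u_f,v_f)=(\gamma-H_t^+,\,\gamma+H_t^-)$. Then

$$p_f(\tau)=\max\{u_f+H_\tau^+,\;v_f-H_\tau^-\}.$$

So the options covering an element are those whose two coordinates are at most two given thresholds.

We say that $f$ *dominates* $f'$ if $u_f\le u_{f'}$ and $v_f\le v_{f'}$. Let $\Gamma_j$ consist of the Pareto-minimal level-$j$ options, with one option kept for each point. We call its members *nodes*, and order them by increasing $u$, hence by decreasing $v$. The following facts are immediate.

- Only nodes are needed in (6), and $|\Gamma_j|\le T$.
- Every node of $\Gamma_{j-1}$ is dominated by a node of $\Gamma_j$.
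- The nodes of one level that cover a given element are consecutive. So are those dominated by a given node.

The *class* of an element $e$ is the least $j$ such that a node of $\Gamma_j$ covers it. Let $I_e$ be the interval of nodes of that level which cover $e$.

We now organize the nodes into a forest. For each $j\ge1$, split $\Gamma_{j-1}$ greedily from the left into *tiles*. Each tile is a longest run of nodes dominated by a single node of $\Gamma_j$. Choose one such node as the parent of all nodes in the tile.

The parents of successive tiles appear in strictly increasing order. To see this, suppose that a tile has parent $f$, and that the next tile has first node $f''$ and a parent $f'$ no later than $f$. Then $v_f\le v_{f'}\le v_{f''}$ and $u_f\le u_{f''}$. So $f$ also dominates $f''$, contrary to the greedy choice. It follows that the descendants of a node at any lower level are consecutive.

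Let $E_f$ be the set of elements $e$ such that $I_e$ consists of proper descendants of $f$. The node $f$ covers all of $E_f$, and these sets grow as we move up the forest. If two distinct nodes are not ancestor and descendant, they have no common descendant, and their sets are disjoint.

The elements and the forest do not depend on $d$. Only the penalties do. Define

$$P=\Big\{x\in\mathbb R_+^E:\ x_e\le\mu_e\ \text{ for all }e,\quad\sum_{e:\,f\in I_e}x_e\le\kappa_f\ \text{ for all nodes }f\Big\}.$$

This convex set is closed under decreasing coordinates towards zero, and it grows with $d$.

**Lemma 5.** *If $x\in P$ and $x(E_f)\le2\kappa_f$ for every node $f$, then $x(E)\le20V(d)$.*

*Proof.* The load of a node is the sum of $x_e$ over all elements that it covers. Let $\Lambda_j$ be the largest load in $\Gamma_j$. By (6) and $x_e\le\mu_e$, it suffices to prove $\Lambda_j\le20\cdot4^j$. Clearly $\Lambda_0\le1$.

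Let $f\in\Gamma_j$ with $j\ge1$. Elements of class $j$ contribute at most $4^j$ to its load. Any other element $e$ covered by $f$ has a smaller class, so the nodes of $\Gamma_{j-1}$ covering $e$ form a non-empty interval $I$.

If $I$ has a node with $u<u_f$, then it contains the last node of $\Gamma_{j-1}$ with $u<u_f$, since that node meets both thresholds of $e$. Likewise, if $I$ has a node with $v<v_f$, then it contains the first such node of $\Gamma_{j-1}$.

Otherwise, $f$ dominates all of $I$. The nodes of $\Gamma_{j-1}$ dominated by $f$ meet at most two consecutive tiles, since $f$ cannot dominate a whole tile together with the next node. So $I$ either contains the last node of the first of these tiles, or lies within one tile. In the latter case $e\in E_{f'}$, where $f'$ is the parent of that tile. This is because every node of $I_e$ belongs to $I$ or has an ancestor in $I$.

Thus each element of smaller class covered by $f$ is covered by one of three fixed nodes of $\Gamma_{j-1}$, or belongs to one of two fixed sets $E_{f'}$ with $f'\in\Gamma_j$. Hence $\Lambda_j\le3\Lambda_{j-1}+5\cdot4^j$, and the claim follows by induction. $\square$

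### 4.3 The Prices

Include each element $e$ of class $j$ in a random set $R^j$, independently, with probability $\pi_e=\min\{1,\mu_e/4^j\}$. The prices will use only expectations, so they are deterministic.

We need two kinds of charges. For the first, apply Lemma 3 on $\Gamma_j$ to the intervals $I_e$ of class $j$, and put

$$a_e=4^j\,\mathbb E\,\xi(e,R^j),$$

where $\xi(e,R^j)=0$ if $e\notin R^j$. By Lemma 3(b), $a\in P$.

The second kind of charge will pay for the term $m$ in Lemma 3(c). If $e$ belongs to some $E_f$, let $f(e)$ be the lowest such node. Order these elements by the level of $f(e)$, breaking ties in a fixed way. For $e\in E_f$ of class $j$, put

$$r_{ef}=4^j\Pr[e\text{ is the first member of }R^j\cap E_f].$$

This number does not increase when $f$ is replaced by an ancestor. Let $r_e=r_{e,f(e)}$, with $r_e=0$ if $f(e)$ is undefined. Also let

$$\sigma_f=\sum_{e\in E_f}r_{ef}=\sum_j4^j\Pr[R^j\cap E_f\ne\emptyset]\le\kappa_f.\tag{7}$$

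The inequality holds because only classes below the level of $f$ contribute. Note that $\sigma_f$ is nondecreasing in $d$.

We claim that $r\in P$. Clearly $r_e\le4^j\pi_e\le\mu_e$. Suppose that distinct elements $e,e'$ are the first members of $R^j\cap E_{f(e)}$ and $R^j\cap E_{f(e')}$ respectively. Then $f(e)\ne f(e')$. Neither node is a proper ancestor of the other, since the element of the lower node would precede the other element. So $I_e\cap I_{e'}=\emptyset$, and taking expectations proves the claim.

Let $s^*$ be the least nonnegative integer with $2^{s^*}\ge\sum_f\kappa_f$, the sum being over all nodes. For $0\le s\le s^*$, call a node $f$ *$s$-saturated* if some $x\in2^{-s}P$ satisfies

$$x(E_f)>\kappa_f,\qquad x(E_{f'})\le\kappa_{f'}+2^{-s}\sigma_{f'}\quad\text{for all proper descendants }f'\text{ of }f.\tag{8}$$

A saturated node remains saturated when $s$ decreases or $d$ increases. No node is $s^*$-saturated, because $x(E)\le\sum_f\kappa_f$ for all $x\in P$.

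Let $A_s$ be the set of $s$-saturated nodes with no $s$-saturated proper ancestor, and let $U_s=E\setminus\bigcup_{f\in A_s}E_f$. Define

$$y_e^s=\begin{cases}a_e+r_e,&e\in U_s,\\ r_{ef},&e\in E_f,\ f\in A_s,\end{cases}\qquad\qquad x^s=\frac14\sum_{k=s}^{s^*}2^{-k}y^k.\tag{9}$$

Since $0\le x^s\le2^{-s}(a+r)/2$, we have $x^s\in2^{-s}P$. The next two lemmas compare $x^0(E)$ with $V(d)$.

**Lemma 6.** *We have $x^0(E)\le20V(d)$.*

*Proof.* We show by induction on the level of $f$ that

$$x^s(E_f)\le\kappa_f+2^{-s}\sigma_f\qquad\text{for all }s.$$

Given $s$, let $s'\ge s$ be the least index at which $f$ is not saturated. By induction, $x^{s'}$ satisfies the descendant constraints of (8) at index $s'$. Hence $x^{s'}(E_f)\le\kappa_f$.

For $s\le k<s'$, either $f$ or one of its ancestors lies in $A_k$. So $y_e^k\le r_{ef}$ on $E_f$, and $y^k(E_f)\le\sigma_f$. These indices contribute at most $2^{-s}\sigma_f$ to $x^s(E_f)$, which completes the induction.

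By (7), $x^0(E_f)\le2\kappa_f$ for all $f$, and Lemma 5 applies. $\square$

**Lemma 7.** *We have $V(d)\le1160\,q\,x^0(E)$.*

*Proof.* Fix $s$, a class $j$ and an outcome of $R^j$. For each $f\in A_s$ with $R^j\cap E_f\ne\emptyset$, take the descendants of $f$ in $\Gamma_j$ as a zone. These zones are disjoint intervals. The members of $R^j$ contained in no zone are exactly those of $R^j\cap U_s$. Apply Lemma 3(c), take expectations, and sum over the classes:

$$\sum_j4^j\,\mathbb E\,\nu(R^j\cap U_s)\le36q\big(\sigma(A_s)+a(U_s)\big)\le36q\,y^s(E).$$

Applying Lemma 4 to each class within $U_s$, we obtain a set $Z_s$ of nodes with

$$G_s:=\kappa(Z_s)+\sum_{e\in U_s:\ I_e\cap Z_s=\emptyset}\mu_e\le144q\,y^s(E).\tag{10}$$

The definition of $P$ gives $x(U_s)\le G_s$ for all $x\in P$. Choosing $Z=A_0\cup Z_0$ in (6) gives

$$V(d)\le\kappa(A_0)+G_0.\tag{11}$$

It remains to bound $\kappa(A_0)$. Let $s<s^*$. Each node of $A_{s+1}$ is $s$-saturated, so it equals or descends from a unique node of $A_s$. For each $f\in A_s\setminus A_{s+1}$, take a vector $x^f\in2^{-s}P$ satisfying (8), and set its coordinates outside $E_f$ to zero. Then

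$$\kappa_f<x^f(E_f)\le x^f(U_{s+1})+\sum_{f'\in A_{s+1}\text{ below }f}\big(\kappa_{f'}+2^{-s}\sigma_{f'}\big).$$

Different nodes of $A_s$ have no common descendant, so the sum of the vectors $x^f$ still lies in $2^{-s}P$. Sum the inequalities and add $\kappa(A_s\cap A_{s+1})$ to both sides. Using (10) and $\sigma(A_{s+1})\le y^{s+1}(E)$, we get

$$\kappa(A_s)\le\kappa(A_{s+1})+2^{-s}\big(G_{s+1}+\sigma(A_{s+1})\big)\le\kappa(A_{s+1})+145q\,2^{-s}y^{s+1}(E).$$

Since $A_{s^*}$ is empty, summing over $s$ and using (10) and (11) gives

$$V(d)\le290q\sum_{s=0}^{s^*}2^{-s}y^s(E)=1160\,q\,x^0(E).\qquad\square$$

We can now state the main result of this section.

**Theorem 2.** *Consider an ELS game with $T\ge2$ periods, nondecreasing concave ordering costs, and linear holding and backlogging costs. There are prices $b_\tau(d)\ge0$, defined for integer vectors $0\le d\le d^N$ with $d_\tau>0$, that are nonincreasing in every coordinate of $d$ and satisfy*

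$$\frac{C(d)}{10^5(1+\lceil\log\log T\rceil)}\le\sum_{\tau:\,d_\tau>0}b_\tau(d)\,d_\tau\le C(d).$$

*If the holding and backlogging costs are integers, and each $c_t$ is integer-valued on $\{0,\dots,D\}$ and given by a value oracle, the prices can be computed exactly in polynomial time.*

*Proof.* Define

$$b_\tau(d)=\frac14\Big(\underline p_\tau+\frac1{20\,d_\tau}\sum_{e\text{ of period }\tau}x_e^0\Big).$$

Elements of periods without demand have $x_e^0=0$. So the total payment is

$$\frac14\Big(\sum_\tau\underline p_\tau d_\tau+\frac{x^0(E)}{20}\Big).$$

By (6) and Lemmas 6 and 7, this lies between $\bar C(d)/(92800q)$ and $\bar C(d)/4$. The stated bounds follow from (5).

For monotonicity, it suffices to show that $y_e^s/d_\tau$ is nonincreasing in $d$ for every element $e$ of period $\tau$. If $e$ has class $j$ and band $[\lambda,\lambda')$, then

$$\frac{y_e^s}{d_\tau}=\frac{y_e^s}{\pi_e}\cdot\min\Big\{\frac1{d_\tau},\frac{\lambda'-\lambda}{4^j}\Big\}.$$

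The second factor is nonincreasing. By Lemma 3(a) and the definition of $r_{ef}$, both $a_e/\pi_e$ and $r_{ef}/\pi_e$ are fixed nonnegative combinations of products of terms $1-\pi_{e'}$. They are therefore nonincreasing too.

As $d$ grows, saturated nodes stay saturated. So the expression for $y_e^s$ in (9) can only change from $a_e+r_e$ to some $r_{ef}$, or from $r_{ef}$ to $r_{ef'}$ with $f'$ an ancestor of $f$. Neither change increases it. Hence the first factor is also nonincreasing.

For integer data, no rescaling is needed, and $J=O(\log(2+\max_tc_t(D)))$. The intercepts of successive chords are nondecreasing and their slopes are nonincreasing, so each $\gamma_{tj}$ is found by binary search. There are at most $T(J+1)$ nodes and $T^2(J+1)$ elements, and $s^*=O(J+\log T)$. The numbers $a_e$ and $r_{ef}$ are given by the products just described. Finally, each saturation test (8) is a linear program of polynomial size. $\square$

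**Corollary 1.** *We have $\alpha(T)=\Theta(1/\log\log T)$ as $T\to\infty$.*

*Proof.* By Theorem 2, the payments $l_i^S=\sum_{\tau:\,d^i_\tau>0}b_\tau(d^S)\,d_\tau^i$ form an $\alpha$-scheme with $\alpha=1/(10^5q)$. Theorem 1 gives the matching upper bound. $\square$

## 5 Conclusion

Every fixed coalition in an ELS game can divide its whole cost in a stable way. If payments must also never rise as the coalition grows, the fraction that can be guaranteed is of order $1/\log\log T$. Stationary setup costs already force this loss, and general concave ordering costs make it worse by at most a constant factor.

Two questions remain. Our prices satisfy $\sum_\tau b_\tau(d)d'_\tau\le C(d')$ for all integer $0\le d'\le d$, so they are feasible for the dual program of [1]. We do not know whether the same order of recovery is possible when the prices must also satisfy the inequalities $-h_t^-\le b_{t+1}-b_t\le h_t^+$ used there. Also, our constants are too large to be informative for practical horizons, and it would be useful to have sharp bounds on $\alpha(T)$ for small $T$.

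## References

[1] Chen, X. and Zhang, J. (2007). Duality approaches to economic lot-sizing games. Working paper. Journal version: *Production and Operations Management*, 25 (2016), 1203–1215.

[2] Dutta, B. and Ray, D. (1989). A concept of egalitarianism under participation constraints. *Econometrica*, 57, 615–635.

[3] Gopaladesikan, M., Uhan, N.A. and Zou, J. (2012). A primal-dual algorithm for computing a cost allocation in the core of economic lot-sizing games. *Operations Research Letters*, 40, 453–458.

[4] Gupta, A., Srinivasan, A. and Tardos, É. (2008). Cost-sharing mechanisms for network design. *Algorithmica*, 50, 98–119.

[5] Immorlica, N., Mahdian, M. and Mirrokni, V.S. (2008). Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 4(2).

[6] Leonardi, S. and Schäfer, G. (2004). Cross-monotonic cost sharing methods for connected facility location games. *Theoretical Computer Science*, 326, 431–442.

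[7] Li, G., Du, D., Xu, D. and Zhang, R. (2014). A cost-sharing method for the multi-level economic lot-sizing game. *Science China Information Sciences*, 57.

[8] Meyerson, A. (2005). The parking permit problem. *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*.

[9] Moulin, H. and Shenker, S. (2001). Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 18, 511–533.

[10] Norde, H. and Reijnierse, H. (2002). A dual description of the class of games with a population monotonic allocation scheme. *Games and Economic Behavior*, 41, 322–343.

[11] Pál, M. and Tardos, É. (2003). Group strategyproof mechanisms via primal-dual algorithms. *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*, 584–593.

[12] Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2, 378–394.

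[13] Toriello, A. and Uhan, N.A. (2014). Dynamic cost allocation for economic lot sizing games. *Operations Research Letters*, 42, 82–84.

[14] van den Heuvel, W., Borm, P. and Hamers, H. (2007). Economic lot-sizing games. *European Journal of Operational Research*, 176, 1117–1130.

[15] Xu, D. and Yang, R. (2009). A cost-sharing method for an economic lot-sizing game. *Operations Research Letters*, 37, 107–110.

## Appendix

### Proof of Lemma 3

Let $L=2^{q-1}$, so that $2^L\ge T$. After adding unused points, we may take the line to be $\{0,\dots,2^L-1\}$. For $0\le y\le L$, a *cell* of *height* $y$ is a subset of the line of the form $\{k2^y,\dots,(k+1)2^y-1\}$. The cells form a binary tree under inclusion.

A cell is *occupied* if it contains a member of $R$. Among the members contained in an occupied cell, the *right leader* is the one with the largest left endpoint. The *left leader* is the one with the smallest right endpoint. Ties are broken by a fixed order on $E$.

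**Step 1. The charges.** There are $q$ *strides* $w=1,2,4,\dots,L$. For each stride $w$, each occupied cell whose height $y$ is a multiple of $w$ examines its two leaders separately. It charges a leader if that leader meets no occupied cell of height $y-w$. For $y=0$ this condition is void. A charge is worth $1/4$ if $w=1$, and $1/(4q)$ otherwise. Let $\xi(e,R)$ be the total charged to $e$.

Fix a stride, a side, and an eligible cell containing $e$. The corresponding charge is made to $e$ exactly when $R$ contains

- no interval inside the cell that beats $e$ as leader, and
- no interval lying in a cell of height $y-w$ that meets $e$.

There are at most $2q(L+1)$ such choices for $e$. This proves (a).

For a fixed stride and side, intervals charged by different cells are disjoint. This is clear if the cells are disjoint. If they are nested and the larger has height $y$, then the smaller lies in an occupied cell of height $y-w$. The interval charged by the larger cell avoids that cell. So the total charge at any point is at most $2/4+2(q-1)/(4q)\le1$, which proves (b).

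**Step 2. Decomposition into chains.** Write $\xi'=\sum_{e\in R'}\xi(e,R)$. We may assume $R'\ne\emptyset$. Call a cell *marked* if it contains a member of $R'$ or an endpoint of a zone. The marked cells form a subtree containing the root. We use the following observation twice.

> $(*)$ Suppose that an interval $Q$ contains a member of $R'$ and no endpoint of a zone. Then every member of $R$ inside $Q$ belongs to $R'$, and so every occupied cell inside $Q$ is marked.

Indeed, if $Q$ met a zone, it would lie inside that zone, and so would its member of $R'$. Hence $Q$ is disjoint from all zones.

At most $2m$ leaves of the marked tree contain an endpoint of a zone. By $(*)$, any other leaf has no occupied child. Its two leaders belong to $R'$ and are charged at stride 1, for a total of $1/2$. So there are at most $2(m+\xi')$ leaves.

At each cell with two marked children, delete the edges to both children. This splits the marked tree into at most $4(m+\xi')$ *chains*

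$$X_a\subset X_{a+1}\subset\dots\subset X_b.$$

Here $X_y$ has height $y$, and $X_{y-1}$ is its only marked child for $a<y\le b$.

**Step 3. Counting along a chain.** Let $M\subseteq R'$ consist of $\nu(R')$ pairwise disjoint intervals. The *home* of an interval is the smallest cell containing it. The home of each member of $M$ is marked. Two intervals with the same home intersect, since that cell is either a single point or both intervals contain its two middle points.

Fix a chain, and consider the members of $M$ whose home is on it. For such a member $e$ with home $X_y$, let

$$J(e)=\{z:\ a\le z\le y,\ e\cap X_z\ne\emptyset\}.$$

This is an interval of heights ending at $y$. Each height $z$ belongs to at most three sets $J(e)$. Indeed, at most one of the members concerned has home $X_z$. Each of the others meets $X_z$ without lying inside it, and so contains one of its two endpoints.

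Discard the at most three members with $a\in J(e)$. A *block* is a subset of $\{1,\dots,L\}$ of the form $\{kw+1,\dots,(k+1)w\}$, where $w$ is a stride. Assign each remaining member $e$ to the smallest block containing $J(e)$. As with homes, the sets $J(e)$ assigned to one block have a common height. So each block receives at most three members.

A block that receives a member but is not contained in $\{a+1,\dots,b\}$ has $w\ge2$ and contains $a$ or $b+1$. There are at most $2(q-1)$ such blocks, and we discard their members too. In total, at most $6q$ members are discarded on this chain.

Now take a block $\{z+1,\dots,z+w\}\subseteq\{a+1,\dots,b\}$ that receives a member $e$. Then $e\subseteq X_{z+w}\setminus X_z$. By symmetry, assume that $e$ lies to the right of $X_z$, and let $Q$ be the part of $X_{z+w}$ to the right of $X_z$.

Since the chain does not branch, $Q$ contains no marked cell, and hence no endpoint of a zone. By $(*)$, $Q$ is a union of unoccupied cells of height $z$. The right leader of $X_{z+w}$ starts no earlier than $e$, so it lies in $Q$. It therefore belongs to $R'$ and is charged by $X_{z+w}$ at stride $w$.

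Different pairs of a chain and a block give different charges, each worth at least $1/(4q)$. So there are at most $4q\xi'$ such pairs, each accounting for at most three members of $M$. Adding the discarded members, we conclude that

$$\nu(R')\le6q\cdot4(m+\xi')+12q\,\xi'\le36q\,(m+\xi').$$

This proves (c). $\square$
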